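# The Price of Dropping Edge Features in Graph Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard graph diffusion models keep a feature vector for every pair of nodes. Graph convolutional attention (GCA) discards these features and reads the noisy graph through graph filters, and it has been reported to generate graphs of comparable quality. We determine how much this simplification can cost in denoising loss. Suppose that a network with edge features stores $s$ bits per node, that a network without them exchanges $b$ bits per node with the graph, and that entries are flipped with probability $(1-\alpha)/2$. With unrestricted computation on both sides, the largest gap in per-pair loss over all graph distributions is
$$\Theta\big(\min\{1,\ s/(\alpha^2 b)\}\big),$$
with absolute constants, for budgets and noise levels up to logarithmic factors from their extremes. A separation persists when the edge network is small. On an explicit distribution, a three-layer edge network of polylogarithmic size recovers the graph exactly. Networks built on graph filters suffer constant loss there unless their capacity is $\tilde\Omega(\sqrt n)$ under edge flips, or $\tilde\Omega(n)$ under Gaussian noise. Finally, for a threshold graph under constant Gaussian noise, the optimal loss with $w$ filtered channels is $\tilde\Theta(1/\sqrt{nw})$, while an edge network of size $O(\log\log n)$ attains $\tilde O(1/n)$.

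## 1 Introduction

A graph diffusion model calls its denoiser hundreds of times per sample. In DiGress (Vignac et al., 2023), much of the cost of each call comes from updating a tensor of $n^2$ edge features. Khalafi et al. (2026) proposed the graph convolutional attention transformer (GCAT), which keeps only node features and forms its queries and keys with graph filters. They observed generation quality comparable to DiGress at much lower cost, and they asked for a theoretical explanation. The underlying question is whether edge features let a denoiser extract information that graph filters miss.

The two designs differ in one basic way. A filter computes $\sum_j\tilde A_{ij}z_j$, so every node weights its row of the noisy adjacency by the same vector $z$. Edge features allow $\sum_j\tilde A_{ij}z_{ij}$, so each node chooses its own weights.

Our analysis of this difference has four parts. We (i) show that one filter applied to random indicator vectors supplies enough information to compete with any edge network on any graph. We (ii) prove that the resulting guarantee is optimal up to a constant, even if eigenvectors and other structural encodings are allowed. The edge network in that proof has many parameters, so we (iii) give a second separation in which it has polylogarithmically many. We then (iv) find the trade-off between capacity and loss on a classical graph family.

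The contributions are the following.

**C1. A guarantee for every graph.** A filter with $m$ channels suffices to come within $O(s/(\alpha^2m))$ of any edge network with $s$-bit node states (Theorem 1).

**C2. The worst-case price.** The largest possible advantage of edge features has order $\min\{1,s/(\alpha^2b)\}$ (Theorem 2).

**C3. A separation for small networks.** At high noise, replacing an edge network of polylogarithmic size can require a GCAT of polynomial size (Theorem 3).

**C4. Threshold graphs.** Even at constant noise, graph filters need nearly linear capacity to match a very small edge network (Theorem 4).

All lower bounds are unconditional and hold for every choice of weights and nonlinearities.

### 1.1 Literature review

**Edge features.** Tailor et al. (2022) asked empirically whether messages should depend on both endpoints of an edge, and Grohe and Rosenbluth (2024) compared the two options in terms of logical expressivity. Rohatgi et al. (2025) separated edge embeddings from node embeddings in local message passing, using bottlenecks in the topology. Loukas (2020) and Sanford et al. (2024) derived capacity bounds from communication arguments. These theoretical results concern worst-case computation, while ours concern expected denoising loss and allow unlimited communication between nodes. Other lightweight denoisers were proposed by Jung et al. (2026) and Revolinsky et al. (2026).

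**Matrix–vector queries.** Our Gaussian bounds use the conditioning method of Simchowitz et al. (2018). For discrete matrices, lower bounds commonly split the input among communicating players (Sun et al., 2019; Rashtchian et al., 2021). Splitting the entries cannot by itself separate our two classes, because the players can also evaluate an edge network cheaply. Lemma 2 additionally exploits the fact that all rows receive the same linear query.

**Borrowed tools.** Theorem 1 combines vertex sampling, as in Goldreich et al. (1998), with second-order online aggregation (Cesa-Bianchi et al., 2007; Wintenberger, 2017). Theorem 2 uses an inequality of Hadar et al. (2019). The algorithm in Theorem 4 adapts the multistage sorting of Mao et al. (2018).

## 2 Denoising Graphs without Edge Features

**Problem Setup.** Let $A$ be the adjacency matrix of a random undirected graph on $n$ nodes. Unless stated otherwise, $\tilde A$ is obtained by flipping each pair independently with probability $(1-\alpha)/2$, where $0<\alpha\le1/2$. This is the DiGress corruption with a uniform limit distribution. The loss of a denoiser $g$ is
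$$\ell(g)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\,(g_{ij}-A_{ij})^2 .$$
We may assume $g_{ij}\in[0,1]$. The letters $c,C$ denote positive constants that may change between occurrences. We compare three classes.

1. **Edge networks with $s$-bit states.** Node $i$ has a state $h_i$. Each layer appends to it a function of $h_i$ and of aggregates such as $\sum_j\phi(h_i,h_j,\tilde A_{ij})$. The final state has at most $s$ bits, and the output is $g_{ij}=\gamma(h_i,h_j,\tilde A_{ij})$. All functions are arbitrary.

2. **Node networks with budget $b$.** Fix, before choosing the data distribution, any library of graph operations that includes multiplication by $\tilde A$. A call sends a binary string naming an operation and its argument. It returns a binary string computed from that string and $\tilde A$. The network makes adaptive calls of total length at most $nb$, and may otherwise compute and randomize freely. Its output $g_{ij}$ may depend on all calls and also on $\tilde A_{ij}$.

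3. **Filter networks with $w$ products.** Here the only operation is $z\mapsto\tilde Az$, and it is used at most $w$ times. At *precision $q$*, the entries of $z$ are integers of magnitude at most $2^q$, and we set $b=w(q+2+\log_2n)$. Under Gaussian noise we allow exact real products.

Finite-precision DiGress is an edge network. Indeed, let $h_i$ collect the features of node $i$ and the global features from all layers. By induction, each edge feature is a function of $(h_i,h_j,\tilde A_{ij})$.

A GCAT of depth $L$ and width $d$ with $P$ filter taps makes $O(LdP)$ products. Its attention, softmax and feed-forward layers cost nothing in our accounting. As a node network, it can obtain its input eigenvectors from a single library call. As a filter network, it obtains them from an iterative eigensolver, whose products are counted in $w$.

### 2.1 A Few Filtered Channels Suffice at Moderate Noise

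Multiplying $\tilde A$ by the indicator vectors of $m$ random nodes reveals their $m$ columns. This is enough to compete with a network that uses the entire graph. The proof is in Appendix B.1.

**Theorem 1.** *Fix a readout $\gamma$ on $s$-bit states and $2\le m\le n$. There is a denoiser $\hat g$ whose entry $\hat g_{ij}$ uses only $\tilde A_{ij}$ and $m$ random columns of $\tilde A$, common to all pairs, with the following property. For every graph $A$ and every way of computing states $h_1,\dots,h_n$ from $\tilde A$, the denoiser $g_{ij}=\gamma(h_i,h_j,\tilde A_{ij})$ satisfies*
$$\ell(\hat g)\le\ell(g)+\frac{100\,s}{\alpha^2(m-1)} .$$

The bound does not depend on $n$ and assumes nothing about the spectrum of $A$.

### 2.2 From the Guarantee to a Tight Law

Define the price of dropping edge features by
$$\Delta(n,s,b,\alpha)=\sup_{\mathcal D}\Big[\inf_{\text{node networks}}\ell-\inf_{\text{edge networks}}\ell\Big],$$
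where $\mathcal D$ ranges over permutation-invariant graph distributions. The following family attains it up to a constant.

**Template graphs.** Let $N=2^t$ be the largest power of two at most $n/8$. The parameters are a matrix $S\in\{\pm1\}^{N\times N}$, a power of two $r\le N$, and $\theta\in(0,1]$.

- There are $N$ *left* and $N$ *right* nodes. Each has a distinct word in $\{0,1\}^{t+1}$, made of its side and a $t$-bit address.
- There are *landmark* classes $C_0,\dots,C_{t+1}$, each of size $\nu=\lfloor N/(t+2)\rfloor$. The remaining nodes, at least $5N$ of them, are *fillers*.
- The class $C_0$ is joined to all fillers. For $k\ge1$, the class $C_k$ is joined to the first $2N+k\nu$ fillers and to the left and right nodes whose $k$th bit is one.
- The right nodes are split by address into equal parts $R_1,\dots,R_r$. Each left node $i$ has independent fair signs $x_{i1},\dots,x_{ir}$. It is joined to each $j\in R_k$ independently with probability $(1+\theta x_{ik}S_{ij})/2$.

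There are no other edges, and the nodes are relabeled uniformly at random. We call the left–right pairs the *block*. They make up at least $1/128$ of all pairs. Let $g^\circ$ be the conditional mean of $A$ given $\tilde A$, the relabeling and $x$. No denoiser has smaller loss than this oracle.

**Lemma 1.** *If $\alpha^2n\ge C\log^3n$ and $\alpha^2\theta^2n\ge Cr\log n$, then a three-layer edge network with $r+2\log_2n$ state bits outputs $g^\circ$ with probability at least $1-n^{-3}$.*

The network reads addresses from the landmarks and then correlates each row with the corresponding row of $S$ (Appendix B.2). A node network has to make this comparison through its $nb$ bits. This leads to our main result, proved in Appendix B.3.

**Theorem 2 (Price of dropping edge features).** *There are absolute constants $c,C$ such that, for every library, if $s\ge4\log_2n$, $\alpha^2n\ge Cs\log^2n$ and $1\le b\le n/(C\log n)$, then*
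$$c\,\min\Big\{1,\frac{s}{\alpha^2b}\Big\}\le\Delta(n,s,b,\alpha)\le C\,\min\Big\{1,\frac{s}{\alpha^2b}\Big\}.$$

**Remark 1.** The extra capacity needed to replace edge features is proportional to the inverse signal-to-noise ratio $\alpha^{-2}$. This factor is constant at moderate noise and nearly linear in $n$ early in the reverse diffusion. The capacity-matched GCAT of Khalafi et al. (2026) has width 256, and their validation graphs average between 19 and 74 nodes. A single filter can then read a typical graph completely, so those experiments lie largely outside the regime in which access to the graph is a bottleneck.

## 3 How Small Edge Networks Outperform Graph Filters

**Problem Setup.** The edge network in Theorem 2 stores a random template of $N^2$ bits. We now require it to have few parameters, and compare it with filter networks having any number of parameters. Besides edge flips, we consider Gaussian noise $\tilde A=A+vG$. Here $G$ is symmetric with independent centered Gaussian entries on and above the diagonal, of variance one off the diagonal and two on it.

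Take the template distribution with $r=\theta=1$ and the Hadamard matrix $S_{ij}=(-1)^{\langle i,j\rangle}$, where $i,j$ are addresses. The clean graph is then determined by the relabeling and $x\in\{\pm1\}^N$.

Since $S$ has a short description, the argument for Theorem 2 no longer applies. The rows of $S$ are orthogonal, so a fixed set of queries is uninformative about most signs. However, an adaptive network could tailor its queries to the answers already obtained from each row, and binary noise has no rotational symmetry to rule this out. The next lemma bounds the possible gain. Its proof is in Appendix B.4.

**Lemma 2 (Adaptive filters on binary graphs).** *Assume $\alpha^2n\ge C\log n$. Fix the relabeling, the noise outside the block, and a deterministic finite-precision filter network. Let $P_x$ be the law of its answers given $x$, and let $x^i$ be $x$ with the $i$th sign reversed. Then, for every $x$,*
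$$\frac1N\sum_{i=1}^N\mathrm{KL}(P_x\,\|\,P_{x^i})\le C\alpha^3nb .$$

**Theorem 3 (Separation for small networks).** *Let $C_*$ be a sufficiently large constant. On the Hadamard distribution, in each setting below, a three-layer edge network with $\mathrm{polylog}(n)$ ReLU and product gates recovers $A$ exactly with probability at least $1-n^{-3}$.*

*(a) Under edge flips with $\alpha^2=C_*\log^3n/n$, every filter network with $b=o(\sqrt n/\log^{9/2}n)$ has average loss at least $1/4-o(1)$ on the block.*

*(b) Under Gaussian noise with $v^2=n/(C_*\log^3n)$, the same holds for every filter network with $w=o(n/\log^3n)$ exact products.*

The value $1/4$ is the loss of always predicting $1/2$. The proof is in Appendix B.5.

A gap also appears without a designed template or high noise. Let $\tau$ be a uniform permutation of $\{1,\dots,n\}$, and consider the threshold graph
$$A_{ij}=\mathbf 1\{\tau_i+\tau_j>n\},\qquad i\ne j .$$

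**Theorem 4 (Threshold graphs).** *Fix a Gaussian noise level $v>0$. There are constants $c,C$, depending only on $v$, such that for large $n$:*

*(a) An edge network with real states and $O(\log\log n)$ ReLU and product gates has loss at most $(\log n)^C/n$.*

*(b) For $1\le w\le cn$, the optimal loss $\ell_w^\star$ of filter networks with $w$ exact products satisfies*
$$\frac{c}{\sqrt{nw}}\le\ell^\star_w\le\frac{(\log n)^C}{\sqrt{nw}} .$$

The proof is in Appendix B.6.

**Remark 2.** Once the ranks are roughly known, only pairs near $\tau_i+\tau_j=n$ remain uncertain. Edge features let each node sum over its own uncertain pairs. A filter must serve many nodes at once, so it also collects noise from pairs that are already settled.

## 4 Conclusions

Edge features let each node read the graph with its own weights. We showed that the worst-case value of this ability is of order $s/(\alpha^2b)$, capped at a constant. At moderate noise, a small number of filtered channels therefore supplies nearly all the information that an edge network can use. At high noise, or when nearly exact recovery is needed, a very small edge network can outperform every GCAT below polynomial capacity. This suggests comparing the two designs on graphs much larger than the network width, with losses reported separately by noise level.

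## A Limitations and Future Directions

Theorem 1 concerns information. Its readout takes exponential time and is more general than the bilinear readout of GCAT. Our explicit edge networks use sums, products and ReLUs, and we do not translate them into a particular implementation of DiGress.

Theorems 3 and 4 count the products used to compute eigenvectors, so they do not cover a dense eigensolver treated as a free oracle. Theorem 2 covers any eigensolver whose output fits the budget. We do not know whether $\sqrt n$ in Theorem 3(a) can be raised to $n^{1-o(1)}$, or whether Theorem 4 holds under edge flips. Finally, our results concern denoising loss and do not address sample quality or training.

## B Proofs

Write $a_{ij}=2A_{ij}-1$ and $y_{ij}=2\tilde A_{ij}-1$. Under edge flips, $\mathbb E[y_{ij}\mid A]=\alpha a_{ij}$. Entropies and divergences are in nats. We repeatedly use *superadditivity*: the divergence of a law from a product measure is at least the sum of the divergences of its marginals. Together with Pinsker's inequality, it shows that for independent fair signs $X_k$ and any random variable $Z$,
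$$\sum_k\mathbb E\big(\mathbb E[X_k\mid Z]\big)^2\le2I(X;Z).\tag{1}$$

### B.1 Proof of Theorem 1

**An online game on a random subgraph.** Fix $A$. Draw a uniform sequence of distinct nodes $v_1,\dots,v_m$, and visit the pairs $e=(v_p,v_q)$, $p<q$, in a fixed order of the indices. A *rule* is a vector $u=(u_+,u_-)\in[-1,1]^2$, which predicts $a_e$ by $u_{y_e}$. Each assignment $k\in\mathcal H=(\{0,1\}^s)^m$ of states to the sampled nodes proposes the rule
$$u_e^k=\big(2\gamma(k_p,k_q,1)-1,\ 2\gamma(k_p,k_q,0)-1\big).$$

Start with weights $W(k)=1$ and put $\eta=\alpha^2/136$. At pair $e$, play the weighted average $\bar u_e$ of the proposed rules. Then define $d_e(k)=\bar u_e-u_e^k$ and
$$\Gamma_{e,y}=\bar u_{e,y}-\alpha y+\frac{y_e}{\alpha}(\alpha y\,\bar u_{e,y}-1)\quad(y=\pm1),\qquad r_e(k)=\langle\Gamma_e,d_e(k)\rangle,$$
and multiply $W(k)$ by $1+\eta r_e(k)$.

We have $\|\Gamma_e\|\le4/\alpha$ and $\|d_e\|\le3$, so $|\eta r_e|\le1/2$ and the weights stay positive. The weighted average of $r_e$ is zero, so the total weight stays equal to $|\mathcal H|$.

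**Regret.** Let
$$\rho_e(k)=(\bar u_{e,y_e}-a_e)^2-(u^k_{e,y_e}-a_e)^2=2(\bar u_{e,y_e}-a_e)d_{e,y_e}-d_{e,y_e}^2 .$$
Condition on the sampled nodes and earlier pairs. Then $y_e=y$ with probability $p_y=(1+\alpha a_ey)/2\ge1/4$, and $\mathbb E\Gamma_{e,y}=2p_y(\bar u_{e,y}-a_e)$. Hence
$$\mathbb E[\rho_e-r_e]\le-\|d_e\|^2/4,\qquad|\rho_e-r_e|\le6\|d_e\|/\alpha .$$
Hoeffding's lemma and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
$$\mathbb E\frac{e^{\eta\rho_e}}{1+\eta r_e}\le\exp\Big[\Big(-\frac\eta4+\frac{18\eta^2}{\alpha^2}+\frac{16\eta^2}{\alpha^2}\Big)\|d_e\|^2\Big]=1 .$$
Thus $\exp(\eta\sum_e\rho_e(k))/W(k)$ is a supermartingale starting at one. Since $W(k)\le|\mathcal H|$, we have $\mathbb E\exp(\eta\sum_e\rho_e(k))\le|\mathcal H|$. Summing over $k$ and applying Jensen's inequality yields
$$\mathbb E\max_k\sum_e\rho_e(k)\le\frac{2ms\log2}{\eta}.$$

The maximum is inside the expectation, so we may take $k_p=h_{v_p}(\tilde A)$. Each $(v_p,v_q)$ is a uniform ordered pair independent of $\tilde A$, so this assignment has expected total loss $4\binom m2\ell(g)$. The learner's average loss on the $\{0,1\}$ scale is therefore at most
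$$\ell(g)+\frac{s\log2}{\eta(m-1)}\le\ell(g)+\frac{100s}{\alpha^2(m-1)}.\tag{2}$$

**The denoiser.** Read the columns of a uniform sequence of $m$ distinct anchors. To predict $(i,j)$, keep the first $m-2$ anchors outside $\{i,j\}$. Insert $i$ and $j$ at uniformly chosen positions $p<q$, run the learner up to $e=(i,j)$, and output $(1+\bar u_{e,y_{ij}})/2$. Every earlier pair contains an anchor, so its noisy value is known. If $(i,j)$ is a uniform ordered pair, the resulting sequence is uniform and independent of $(p,q)$. The loss is therefore bounded by (2). ∎

### B.2 Proof of Lemma 1

Non-landmarks have clean degree at most $2N$. Nodes in $C_k$ have degree $3N+k\nu$ for $k\ge1$, and nodes in $C_0$ have degree at least $5N$. These categories are separated by at least $\nu\ge cn/\log n$. The three layers act as follows.

1. Each node computes $\sum_{j\ne i}y_{ij}$. Its mean given $A$ is $\alpha(2\deg(i)-n+1)$, and its deviation is $O(\sqrt{n\log n})$. Thresholding identifies the landmarks and their classes.
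2. Each non-landmark computes $\sum_{j\in C_k}y_{ij}$ for every $k$. The mean is $\pm\alpha\nu$ and the deviation is $O(\sqrt{\nu\log n})$. The signs give its adjacency to the landmarks, and hence its role and address.
3. Each left node computes $\sum_{j\in R_k}S_{ij}y_{ij}$ for every $k$. The mean given $x$ is $\alpha\theta x_{ik}N/r$ and the deviation is $O(\sqrt{(N/r)\log n})$. The sign is $x_{ik}$.

By Hoeffding's inequality, applied to the sums over the true classes, all deviation bounds hold together with probability at least $1-n^{-3}$. The hypotheses make every decision correct on this event.

The stored class, landmark adjacencies and signs occupy at most $r+2\log_2n$ bits. They determine $A$ outside the block. On the block, with $z=x_{ik}S_{ij}$, Bayes' rule gives
$$2g^\circ_{ij}-1=\frac{\theta z+\alpha y_{ij}}{1+\theta\alpha zy_{ij}},\tag{3}$$
which is a function of the two states and $\tilde A_{ij}$. ∎

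### B.3 Proof of Theorem 2

The upper bound follows from Theorem 1 with $m$ proportional to $b$. It is trivial for bounded $b$. For the lower bound we use the following result.

**Lemma 3 (Hadar et al., 2019).** *Let $(X_e,Y_e)$ be independent pairs of fair signs with correlation $\rho$. Two parties holding $X$ and $Y$ run an interactive protocol with transcript $\Pi$ of at most $T$ bits. Let $\bar P$ denote the law when the same protocol is run on independent uniform $X$ and $Y$. Then $\mathrm{KL}(P_{X,\Pi}\|\bar P_{X,\Pi})\le\rho^2T\log2$.*

Let $r$ be the largest power of two at most $s/2$. Set
$$\kappa=1/260,\qquad\theta^2=\kappa\min\{1,s/(\alpha^2b)\},\qquad\rho=\alpha\theta .$$
The hypotheses of Lemma 1 hold, so for every $S$ some edge network with $s$-bit states has loss at most $\ell(g^\circ)+n^{-3}$.

For each $S$, choose a node network whose loss is within $n^{-3}$ of the infimum. By averaging, we may take it deterministic. Now draw $S$ uniformly.

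**A protocol.** Make the relabeling and the noise outside the block public. Also publish an independent uniform index $J_{ik}\in R_k$ for each $(i,k)$. Alice holds $S$ and runs the network chosen for $S$. Bob holds the noisy block and answers the calls, which he can do because the library does not depend on $S$. Finally Bob sends all the entries $y_{i,J_{ik}}$. The transcript has at most $nb+rN$ bits.

For fixed $x$, the pairs $(S_{ij},x_{ik}y_{ij})$, $j\in R_k$, are independent pairs of fair signs with correlation $\rho$. The reference law in Lemma 3 makes the noisy block uniform and independent of $S$, so it is the same for every $x$. Let $\mathcal F$ consist of $S$, the transcript and the public variables. Then
$$I(x;\mathcal F)\le\rho^2(nb+rN)\le\kappa(ns+rN)\le65\kappa\,rN=rN/4,$$
where we used $n\le16N$ and $s\le4r$. By (1), the average of $\mathbb E\operatorname{Var}(x_{ik}\mid\mathcal F)$ over $(i,k)$ is at least $1/2$.

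**The loss.** For $j=J_{ik}$, the variables $g_{ij}$, $g_{ji}$, $S_{ij}$ and $y_{ij}$ are $\mathcal F$-measurable. By (3), the values of $g^\circ_{ij}$ for $x_{ik}=\pm1$ differ by
$$\frac{\theta(1-\alpha^2)}{1-\theta^2\alpha^2}\ge\frac{3\theta}4 .$$
Hence $\mathbb E[(g_{ij}-g^\circ_{ij})^2\mid\mathcal F]\ge(3\theta/8)^2\operatorname{Var}(x_{ik}\mid\mathcal F)$, and likewise for $g_{ji}$.

By orthogonality of conditional expectation, $\ell(g)-\ell(g^\circ)$ is the average of $\mathbb E(g_{ij}-g_{ij}^\circ)^2$ over all pairs. Its mean over $S$ is thus at least $c\theta^2$, so some fixed $S$ has at least this gap. Since $\theta^2\ge\kappa/n$, the two errors of size $n^{-3}$ are negligible. ∎

### B.4 Proof of Lemma 2

Fix $x$. Let $Y$ be the noisy block in sign coding. Its entries are independent with means $\alpha x_iS_{ij}$. A product with $\tilde A$ amounts to one product with $Y$ and one with $Y^\top$. The transcript $\Pi$ records $YV$ and $Y^\top U$, where the query matrices $U,V$ are functions of $\Pi$. Each row of an answer matrix takes at most $2^b$ values, so $H(\Pi)\le2Nb$.

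**Splitting the columns.** Let $m$ be the largest power of two at most $1/\alpha$. Partition the columns into $N/m$ sets $J$ of size $m$. Write $Y_J$ for the corresponding columns of $Y$ and $V_J$ for the corresponding rows of $V$. Put
$$Z_J=Y_JV_J,\qquad\Pi^+=(\Pi,(Z_J)_J).$$
By data processing, it suffices to bound the divergences for $\Pi^+$. The queries still depend only on the short transcript $\Pi$.

By induction over the queries, a given value of $\Pi^+$ occurs exactly when, for every $J$, both $Y_JV_J$ and $Y_J^\top U$ equal their recorded values. This is a product event over $J$, and its $J$th factor depends only on $(\Pi,Z_J)$. Define
$$\Lambda_{iJ}=\prod_{j\in J}\frac{1-\alpha x_iS_{ij}Y_{ij}}{1+\alpha x_iS_{ij}Y_{ij}},\qquad\lambda_{iJ}=\mathbb E[\Lambda_{iJ}\mid\Pi^+]=\mathbb E[\Lambda_{iJ}\mid\Pi,Z_J].$$
The likelihood ratio of $\Pi^+$ under $x^i$ against $x$ is $\prod_J\lambda_{iJ}$. Each factor has mean one and lies in $[e^{-3},e^3]$, because $\alpha m\le1$. Therefore
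$$\mathrm{KL}(P_x\|P_{x^i})\le\sum_J\mathbb E[\lambda_{iJ}-1-\log\lambda_{iJ}]\le C\sum_J\mathbb E(\lambda_{iJ}-1)^2.\tag{4}$$

By Hoeffding's inequality, $|\Lambda_{iJ}-1|\le\eta:=C\alpha\sqrt{m\log n}$ except with probability $n^{-10}$. Let
$$\psi_{iJ}=(\Lambda_{iJ}-1)\mathbf 1\{|\Lambda_{iJ}-1|\le\eta\}.$$
Then $\mathbb E(\Lambda_{iJ}-1-\psi_{iJ})^2\le Cn^{-10}$.

**Removing adaptivity.** Fix $J$ and a value of $\Pi$, which also fixes $V$. Let $P$ be the prior law of $Y_J$, let $Q$ be its law given this transcript, and put $D_J=\mathrm{KL}(Q\|P)$. Write $Y_i$ and $Z_i$ for the $i$th rows of $Y_J$ and $Y_JV_J$.

Under $P$, the rows are independent, and they remain independent given $Z_J$. The chain rule and superadditivity give
$$\sum_i\mathrm{KL}(Q_{Z_i}\|P_{Z_i})\le D_J,\qquad\sum_i\mathbb E_Q\mathrm{KL}(Q_{Y_i\mid Z_J}\|P_{Y_i\mid Z_i})\le D_J .$$
Let $\varphi_i(Z_i)=\mathbb E_P[\psi_{iJ}\mid Z_i]$, so that $|\varphi_i|\le\eta$. The second inequality and Pinsker's inequality imply
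$$\sum_i\mathbb E_Q\big(\mathbb E_Q[\psi_{iJ}\mid Z_J]-\varphi_i\big)^2\le2\eta^2D_J .$$
For probability vectors $p,q$, we have $q\le2p+2(\sqrt q-\sqrt p)^2$ entrywise and $\sum(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$. The first inequality therefore gives
$$\sum_i\mathbb E_Q\varphi_i^2\le2\sum_i\mathbb E_P\varphi_i^2+2\eta^2D_J .$$
Combining the last two displays,
$$\sum_i\mathbb E_Q\big(\mathbb E_Q[\psi_{iJ}\mid Z_J]\big)^2\le4\sum_i\mathbb E_P\varphi_i^2+8\eta^2D_J.\tag{5}$$

**Using the common queries.** Let $\mathbb E_0$ refer to a uniform row vector $y\in\{\pm1\}^J$, and put $Z=yV_J$. The densities
$$L_\pm(y)=\prod_{j\in J}(1\pm\alpha x_iS_{ij}y_j)$$
are at least $1/4$. Thus
$$\mathbb E_P\big(\mathbb E_P[\Lambda_{iJ}-1\mid Z_i]\big)^2=\mathbb E_0\frac{(\mathbb E_0[L_--L_+\mid Z])^2}{\mathbb E_0[L_+\mid Z]}\le4\,\mathbb E_0\big(\mathbb E_0[L_+-L_-\mid Z]\big)^2.$$
The linear part of $L_+-L_-$ is $2\alpha x_i\sum_{j\in J}S_{ij}y_j$. The remainder consists of orthogonal monomials of odd degree at least three, and its second moment is at most $C(\alpha^2m)^3\le C\alpha^3$.

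The vector $\mu(Z)=\mathbb E_0[y\mid Z]$ is the same function for every row $i$. Since $Z$ takes at most $2^b$ values, (1) gives $\mathbb E_0\|\mu\|^2\le2b$. The columns of $S$ are orthogonal, so
$$\sum_i\Big(\sum_{j\in J}S_{ij}\mu_j\Big)^2=N\|\mu\|^2 .$$
Consequently, for every value of $V$,
$$\sum_i\mathbb E_P\varphi_i^2\le CN(\alpha^2b+\alpha^3+n^{-10})\le CN\alpha^2b.\tag{6}$$

**Summing.** The matrices $Y_J$ are independent, so
$$\sum_J\mathbb ED_J=\sum_JI(Y_J;\Pi)\le H(\Pi)\le2Nb .$$
Equations (4)–(6) now give
$$\frac1N\sum_i\mathrm{KL}(P_x\|P_{x^i})\le C\Big(\frac Nm\alpha^2b+\eta^2b\Big)\le C(\alpha^3nb+\alpha b\log n).$$
The first term dominates because $\alpha^2n\ge\log n$. ∎

### B.5 Proof of Theorem 3

**The edge network.** Use the network of Lemma 1. For $\theta=1$ we have $g^\circ=A$. Each threshold has a margin and can be implemented with two ReLUs. The entry $S_{ij}$ is a piecewise linear function of the integer $\langle i,j\rangle\in[0,t]$, so it takes $O(t)$ gates. All remaining operations are Boolean formulas of polylogarithmic size in the states. Under Gaussian noise, $y_{ij}$ has mean $a_{ij}$ and variance $4v^2$, and Gaussian tails give the same conclusion for $v^2\le n/(C_*\log^3n)$.

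**Part (a).** Fix the network's randomness, the relabeling and the noise outside the block. Since $\alpha^3nb\to0$, Lemma 2 and Pinsker's inequality show that $(x_i,\Pi)$ is within total variation $o(1)$ of an independent pair, on average over $i$.

Also $\sum_{ij}I(Y_{ij};\Pi\mid x)\le2Nb=o(N^2)$, and given $x$, each $Y_{ij}$ is within total variation $\alpha$ of a fair sign. On average over the block, we may therefore treat $x_i$, $\Pi$ and $Y_{ij}$ as independent, at a cost of $o(1)$ in the loss. Under independence, the fair bit $A_{ij}=(1+x_iS_{ij})/2$ cannot be predicted with loss below $1/4$.

**Part (b).** Let $\mathrm{mmse}(v)>0$ be the minimum squared error for estimating a fair bit from its sum with $\mathcal N(0,v^2)$ noise.

**Lemma 4.** *Let $A=\bar A+\sum_{k=1}^Kx_kM_k$ with independent fair signs $x_k$. Suppose the symmetric matrices $M_k$ have entries $\pm1/2$ on disjoint sets of pairs of equal size, and vanish elsew. Let $\mathcal B$ be the union of these sets, and let $D$ be its maximum degree. If $\|\sum_kx_kM_k\|_{\rm op}\le\mu$ for every $x$, then every filter network with $w$ exact products has average loss on $\mathcal B$ at least*
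$$\mathrm{mmse}(v)-\frac{C\mu}{v}\sqrt{\frac wK}-C\sqrt{\frac{wD}{|\mathcal B|}} .$$

*Proof.* We may take the network deterministic and its queries orthonormal. By rotational invariance and induction, given $A$ and the past answers, the compression of $G$ to the orthogonal complement of the past queries has its unconditional Gaussian law.

The new part of each answer is therefore Gaussian, with covariance at least $v^2$ times the identity on that complement. Replacing $A$ by $\bar A$ shifts its mean by at most $\mu$. The chain rule gives $I(x;\Pi)\le w\mu^2/(2v^2)$.

Let $T$ be the orthogonal projector onto the final query span. Given $(A,\Pi)$, the entry $G_{ij}$ has law $\mathcal N(\xi_{ij},1-\delta_{ij})$, where
$$1-\delta_{ij}=(1-T_{ii})(1-T_{jj})+T_{ij}^2,\qquad\text{so}\quad0\le\delta_{ij}\le T_{ii}+T_{jj}.$$
Since $\mathbb EG_{ij}^2=1$, we have $\mathbb E\xi_{ij}^2=\mathbb E\delta_{ij}$. The average of this quantity over $\mathcal B$ is at most $wD/|\mathcal B|$. The conditional law is within total variation $C(|\xi_{ij}|+\delta_{ij})$ of $\mathcal N(0,1)$.

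Let $x_k$ be the sign controlling the pair $(i,j)$. On average over $\mathcal B$, the triple $(x_k,\Pi,G_{ij})$ is now within the two stated error terms, in total variation, of the product of its marginals. Under that product law the loss is at least $\mathrm{mmse}(v)$. ∎

Reveal the relabeling, and apply Lemma 4 with $K=D=N$, $|\mathcal B|=N^2$ and $\mu=\sqrt N/2$. Both error terms vanish because $w=o(v^2)$, and $\mathrm{mmse}(v)\to1/4$. This proves Theorem 3. ∎

### B.6 Proof of Theorem 4

Constants in this proof may depend on $v$.

**Lower bound.** Put $u=\lfloor c_1\sqrt{n/w}\rfloor$ for a small constant $c_1$. Taking $c$ small enough ensures $u\ge1$. Among the ranks $1,\dots,\lfloor n/4\rfloor$, choose $K\ge n/10$ disjoint pairs $(a_k,a_k+u)$. Reveal all of $\tau$ except the order of the two nodes within each pair. These orders are independent fair signs.

The $k$th sign controls exactly the $2u$ pairs between its two nodes and the nodes with ranks in $(n-a_k-u,\,n-a_k]$. The latter nodes are known. Thus Lemma 4 applies with $|\mathcal B|=2uK$, $D\le2u$ and $\mu\le u$. The average loss on $\mathcal B$ is at least
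$$\mathrm{mmse}(v)-Cc_1-C\sqrt{w/n}\ge\mathrm{mmse}(v)/2 .$$
Hence $\ell^\star_w\ge cuK/n^2\ge c/\sqrt{nw}$.

**An iteration for both upper bounds.** Fix $\tau$. Let $A^+_{ij}=\mathbf 1\{\tau_i+\tau_j>n\}$, including the diagonal, and let $E=\tilde A-A^+$. Then $\sum_jA^+_{ij}=\tau_i$.

A *mask of scale $e$* is a $(C/e)$-Lipschitz function $M(p,q)\in[0,1]$ that equals one for $|p+q-n|\le2e$ and zero for $|p+q-n|\ge7e$.

Let $\beta=(\log n)^{C_2}$, with $C_2$ chosen below, and take $F\in[\beta,n]$. Define
$$e_0=n,\qquad e_{t+1}=\max\{\sqrt{\beta e_t},F\},\qquad T=\lceil\log_2\log_2n\rceil .$$
Then $e_T\le2F$. Given masks $M_t$ of scale $e_t$, start from $z^0=0$ and iterate, for $0\le t\le T$,
$$z_i^{t+1}=\sum_j\Big[M_t(z_i^t,z_j^t)\tilde A_{ij}+\big(1-M_t(z_i^t,z_j^t)\big)\mathbf 1\{z_i^t+z_j^t>n\}\Big].\tag{7}$$
If $\|z^t-\tau\|_\infty\le e_t$, the indicator equals $A^+_{ij}$ wherever the mask is below one. In that case
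$$z_i^{t+1}=\tau_i+\sum_jM_t(z_i^t,z_j^t)E_{ij}.\tag{8}$$

**Controlling the dependence.** Consider the auxiliary recursion that applies (8) and then clips $z_i^{t+1}$ to $[\tau_i-e_{t+1},\tau_i+e_{t+1}]$. It agrees with (7) as long as clipping is inactive. Let $z^{t,(i)}$ be the same recursion with row and column $i$ of $E$ set to zero. It is independent of that row.

In all these recursions, the mask in row $j$ is supported on the deterministic set
$$W_t(j)=\{k:|\tau_j+\tau_k-n|\le9e_t\}.$$
With probability $1-O(n^{-3})$, we have $\max|E_{jk}|\le C\sqrt{\log n}$ and $\sum_{k\in W_t(j)}|E_{jk}|\le Ce_t$ for all $j$ and $t$. On this event, the Lipschitz property shows that $D_t=\max_{j\ne i}|z_j^t-z_j^{t,(i)}|$ satisfies
$$D_{t+1}\le CD_t+C\sqrt{\log n}.$$
Thus $D_t\le(\log n)^{C_1}$ for $t\le T$, where $C_1$ does not depend on $C_2$.

In the sum in (8), drop the term $j=i$, replace $z_j^t$ by $z_j^{t,(i)}$, and replace $z_i^t$ by the nearest integer $p$ with $|p-\tau_i|\le e_t$. This changes the sum by at most $C(D_t+\sqrt{\log n})$. For each fixed $p$, the new sum is conditionally a centered Gaussian with variance at most $Ce_t$. A union bound over $i,p,t$ shows that, with probability $1-O(n^{-3})$, every error before clipping is at most
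$$C\sqrt{e_t\log n}+C(\log n)^{C_1}\le\sqrt{\beta e_t},$$
once $C_2$ is large enough. Clipping is therefore never active, and $\|z^{T+1}-\tau\|_\infty\le\sqrt{2\beta F}$.

Output $z_i^{T+1}+z_j^{T+1}-n$, clipped to $[0,1]$. This is exact outside $O(n\sqrt{\beta F})$ pairs, so the loss is $O(\sqrt{\beta F}/n)$.

**The edge network.** Let $\omega$ be the piecewise linear function equal to one on $[-1,1]$ and zero outside $[-2,2]$. Take $F=\beta$ and $M_t(p,q)=\omega((p+q-n)/(2e_t))$. The summand in (7) then uses a constant number of ReLUs and one product. This proves (a).

**The filter network.** Let $\chi(p)=\max\{0,1-|p|\}$ and take
$$M_t(p,q)=\sum_{k\in\mathbb Z}\chi\Big(\frac p{e_t}-k\Big)\,\omega\Big(\frac{ke_t+q-n}{3e_t}\Big).$$
This is a mask of scale $e_t$. For $p\in[-e_t,n+e_t]$, only $O(n/e_t)$ values of $k$ are needed, and each costs one product with $\tilde A$. The iteration therefore uses at most $CTn/F$ products.

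If $w\ge CT$, take $F=\max\{\beta,CTn/w\}$. Otherwise use only the first step, which is the single product $\tilde A\mathbf 1$ and has error at most $\sqrt{\beta n}$. In both cases the loss is at most $(\log n)^C/\sqrt{nw}$, which completes (b). ∎
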